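# Calibrated Regression at Every Threshold With Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic forecasts of real-valued outcomes chosen by an adversary. The forecasts should (1) be distributions whose CDF is calibrated at every real threshold and (2) have low CRPS regret relative to an arbitrary baseline. We give a polynomial-time algorithm with cumulative calibration error $\tilde O(T^{2/3})$ at every threshold and regret $O(T^{1/3})$, with no smoothness assumption. Up to logarithms, this pair of rates is optimal even for a single binary event.

We then pass from thresholds to all events. On any outcome space, one forecaster is calibrated on every measurable event at the dimension-free rate $O(T^{3/4})$, and we prove that the exponent $3/4$ is optimal. This stronger calibration remains compatible with vanishing average regret, but the best possible regret becomes $T/(\log T)^{2+o(1)}$.

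## 1 Introduction

A predictive distribution answers many questions at once. One user of a river forecast asks whether the water will reach a road, and another whether it will top a levee. The forecaster does not know these questions in advance. Each user would like the events announced at 80% to happen 80% of the time, even when the data follows no probability distribution.

Deshpande, Marx and Kuleshov [1] formalized this goal as *online calibrated regression*. A baseline model must be post-processed so that its CDF is calibrated at every threshold while its continuous ranked probability score (CRPS) is preserved. Their algorithm does not meet this goal: its output need not be monotone, and it can be miscalibrated on i.i.d. data (Section 7). Later work obtains optimal rates for binary outcomes [2], and handles real outcomes for calibration measures that are continuous in the forecast [3].

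The problem has two difficulties. Separate binary forecasters for different thresholds do not fit together into a CDF. A finite grid of thresholds does not suffice either, because the adversary can play between grid points. Thresholds have infinite Littlestone dimension, so the usual method of running an experts algorithm over all constraints gives no bound.

We overcome both difficulties with a binary subroutine that is *monotone in its labels* except at rare moments. Between these moments, a continuum of its copies forms a CDF automatically. We show that each threshold meets only about $T^{1/3}$ such moments, which is few enough to pay for them with exponential weights.

**Contributions.** First, we solve online calibrated regression in polynomial time, at the optimal rates of binary recalibration up to logarithms (Theorem 1). Second, we show that the minimax rate for calibration on every measurable event is $\tilde\Theta(T^{3/4})$ (Theorems 2 and 3). Third, we determine the regret that calibration on every event must cost (Theorem 4).

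## 2 Background

All errors are cumulative over $T$ rounds. We write $\mathbb I$ for an indicator and $\Gamma=\{0,1/N,\dots,1\}$ for the grid of resolution $N$.

**Online forecasting.** We identify a distribution on $[0,1]$ with its CDF and write $\|\cdot\|$ for the norm of $L^2[0,1]$. The CRPS is
$$\ell(y,F)=\int_0^1\big(F(z)-\mathbb I\{y\le z\}\big)^2dz .$$
It is 1-Lipschitz in $y$ and 2-Lipschitz in $F$ for the $L^1$ norm. If $y$ has CDF $H$, then
$$\mathbb E[\ell(y,G)-\ell(y,F)]=\|G-H\|^2-\|F-H\|^2. \tag{1}$$

**Online calibration.** The calibration error [4] of predictions $p_t\in[0,1]$ for labels $Y_t\in\{0,1\}$ is
$$C=\sum_{p}\Big|\sum_{t:\,p_t=p}(Y_t-p)\Big|=\sup_{w:[0,1]\to[-1,1]}\ \sum_{t=1}^T w(p_t)(Y_t-p_t). \tag{2}$$
Restricting the supremum to $L$-Lipschitz tests $w$ defines the *smooth error* $S_L$. As in [5], random rounding turns a bound on $S_L$ into a bound on $C$.

**Lemma 1 (Rounding).** *Let $x_t\in[0,1]$ be predictions with smooth error $S_{2N}$. Suppose that, given the past, $x_t$ and $Y_t$, the prediction $p_t$ is distributed as*

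*(a) $\lfloor Nx_t+U\rfloor/N$ with $U$ uniform on $[0,1)$, or*

*(b) $\mathrm{Binomial}(N,x_t)/N$.*

*Let $\beta=1/(2N)$ in case (a) and $\beta=1/(2\sqrt N)$ in case (b). With probability at least $1-\delta$, the error of the $p_t$ satisfies*
$$C\le S_{2N}+\beta T+\sqrt{2T\big((N+1)\ln2+\ln(1/\delta)\big)}.$$
*The inequality also holds in expectation, without the term $\ln(1/\delta)$.*

The proof is in Appendix A.1.

## 3 Online calibrated regression

We use the protocol of [1], with the bounded outcome range rescaled to $[0,1]$. In each round $t$:

1. Nature chooses a baseline forecast $F_t$ and an outcome $y_t\in[0,1]$, and reveals $F_t$.
2. The forecaster outputs a distribution $G_t$ on $[0,1]$, possibly at random.
3. Nature reveals $y_t$.

Nature may use the entire past, but not the forecaster's random choices in round $t$. Any features enter through $F_t$.

For an event $A$, let $C_T(A)$ be the error (2) of the predictions $G_t(A)$ for the labels $\mathbb I\{y_t\in A\}$. For a threshold $z$, let $C_T(z)=C_T((-\infty,z])$. This is $T$ times the calibration error of [1]. The regret is
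$$R_T=\sum_{t=1}^T\big(\ell(y_t,G_t)-\ell(y_t,F_t)\big).$$

**Definition 1.** The forecasts are *calibrated on $A$* if $C_T(A)/T\to0$ almost surely.

**Definition 2.** The forecasts are *recalibrated* if they are calibrated on $(-\infty,z]$ for every real $z$, and $\limsup_T R_T/T\le0$ almost surely.

This is the requirement of [1] with tolerance $\epsilon=0$.

## 4 Algorithms for online regression

Algorithm 1 runs one copy of a binary subroutine for each threshold $z\in[0,1)$. It groups the thresholds into intervals called *blocks*. In each round, every block receives a *box*, which is an interval in which its copies must predict. Ordering the boxes gives monotonicity across blocks. The subroutine itself gives monotonicity within a block.

For a block $B=[u,v)$ and an outcome $y$, the *edge labels* are $Y^-=\mathbb I\{y\le u\}$ and $Y^+=\mathbb I\{y<v\}$. The label $Y=\mathbb I\{y\le z\}$ of any $z\in B$ satisfies $Y^-\le Y\le Y^+$.

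> **Algorithm 1: Recalibration at every threshold**
>
> **Parameters:** horizon $T\ge64$; the least power of two $N\ge T^{1/3}$ (so $N^2\le T$); step size $\eta=1/(16N^2\ln T)$.
>
> Start with the blocks $[i/T,(i+1)/T)$ for $0\le i<T$. For $t=1,\dots,T$:
>
> 1. Observe $F_t$. Draw boxes $[a_B,b_B]$ with endpoints in $\Gamma$ from the distribution of Lemma 5. They satisfy $b_B\le a_{B'}$ whenever $B$ is left of $B'$.
> 2. For $z\in B$, let $x_t(z)\in[a_B,b_B]$ be the prediction of copy $z$.
> 3. Draw $U_t$ uniformly from $[0,1)$. Output $G_t(z)=\lfloor Nx_t(z)+U_t\rfloor/N$ on $[0,1)$, and $G_t(1)=1$.
> 4. Observe $y_t$. Give each copy its label and the edge labels of its block.
> 5. Split each block according to the signs (Section 4.1) that its copies now hold.

### 4.1 Online binary calibration subroutines

**Trackers.** A *tracker* on $[l,r]\subseteq[0,1]$ has a state $x\in[l,r]$, which is also its prediction. On a label $Y\in[0,1]$ it computes $x'=x+\eta(Y-x)$ and moves to the nearest point $x^{\rm new}$ of $[l,r]$. Its *overflow* is $o=(x'-x^{\rm new})/\eta\in[-1,1]$. Both $x^{\rm new}$ and $o$ are nondecreasing in $x$ and in $Y$.

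On $[0,1]$ this is the tracking forecast of Mannor, Shamma and Arslan [6], who showed that it is weakly calibrated for binary outcomes. The telescoping argument below also appears in work on gradient descent [7, 8].

**Lemma 2.** *For any $L$-Lipschitz $w:[0,1]\to[-1,1]$ and any $n$ consecutive steps of a tracker,*
$$\sum w(x)(Y-x)\le\frac{r-l}{\eta}+\frac{\eta Ln}{2}+\sum w(x^{\rm new})\,o .$$

*Proof.* Extend $w$ from $[l,r]$ to $\mathbb R$ by its endpoint values, and let $\Omega$ be an antiderivative. Then $\Omega(x')-\Omega(x)\ge\eta\, w(x)(Y-x)-L\eta^2/2$ and $\Omega(x')=\Omega(x^{\rm new})+\eta\, w(x^{\rm new})\,o$. Sum over the steps, and note that $\Omega$ varies by at most $r-l$ on $[l,r]$. ∎

**Accounts.** The subroutine stores overflows in accounts and arranges for them to cancel. For $p\in\Gamma$, let $h(p)$ be the largest number $2^{-j}$, $j\ge0$, of which $p$ is an integer multiple. Thus $h(p)\ge1/N$ and $\sum_p h(p)=2+\frac12\log_2N$.

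Each $p\in\Gamma$ has two *accounts*, $(p,\uparrow)$ and $(p,\downarrow)$. An account has a *balance*, initially 0, and a *sign*, initially positive. A positive sign *switches* to negative when the balance becomes at most $-h(p)/\eta$. A negative sign switches to positive when the balance becomes at least $h(p)/\eta$.

There is one tracker for each dyadic interval $[l,r]\subseteq[0,1]$ of length at least $1/N$ and each choice of an account at $l$ and an account at $r$. It starts at $l$. There are fewer than $8N$ trackers, and their lengths sum to $4(1+\log_2N)$.

**Prediction.** Given a box $[a,b]$, cut it into maximal dyadic intervals, with endpoints $a=p_0<\dots<p_m=b$. If $a=b$, then $m=0$. Each endpoint satisfies $\min(p_i-a,\,b-p_i)<h(p_i)$, since otherwise the dyadic interval $[p_i-h(p_i),p_i+h(p_i)]$ would lie in the box. Put $\alpha_i=(p_i,\uparrow)$ if $b-p_i<h(p_i)$, and $\alpha_i=(p_i,\downarrow)$ otherwise. Hence
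$$b-p_i<h(p_i)\ \text{ for type }\uparrow,\qquad p_i-a<h(p_i)\ \text{ for type }\downarrow. \tag{3}$$
The signs select one of three cases.

- **Low:** $\alpha_0$ is negative. Predict $a$, and add $Y-Y^-$ to the balance of $\alpha_0$.
- **High:** $\alpha_0$ and $\alpha_m$ are positive. Predict $b$, and add $Y-Y^+$ to the balance of $\alpha_m$.
- **Track:** $\alpha_0$ is positive and $\alpha_m$ is negative. Take the first $i$ with $\alpha_i$ positive and $\alpha_{i+1}$ negative. Predict with the tracker of this pair and update it with $Y$. Add a negative overflow to $\alpha_i$, or a positive overflow to $\alpha_{i+1}$.

In every case, an account with positive sign receives an amount in $[-1,0]$, and an account with negative sign receives an amount in $[0,1]$. So the balance $e_\alpha$ of an account at $p$ always satisfies
$$|e_\alpha|\le h(p)/\eta+1. \tag{4}$$

### 4.2 Online recalibration produces valid distributions

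**Lemma 3 (Monotonicity).** *At all times, the blocks are intervals $[u,v)$ whose endpoints are multiples of $1/T$ or past outcomes. All copies in a block have the same history of boxes, edge labels and signs. A round splits a block into at most one piece with no new switch and at most two pieces with exactly one new switch. Each $G_t$ is a CDF.*

The proof is in Appendix A.2. Let $f_B$ be the total number of switches made so far by any one copy in block $B$.

Call a box *accurate* for an outcome distribution $\mu$ if $\mathbb E_\mu Y^--a$ and $\mathbb E_\mu Y^+-b$ both lie in $[0,1/N]$. The key lemma shows that accurate boxes make switches rare, whatever labels the individual copies receive.

**Lemma 4 (Switches are rare).** *Each block has a statistic $Z_B$, initially 0 and inherited at splits, with the following properties.*

*(a) At all times, $f_B\le20N+2Z_B$.*

*(b) The increment of $Z_B$ in a round is determined by the block's history, box and edge labels. Its absolute value is at most $4\eta N$. If the box is accurate for $\mu$, its mean under $\mu$ is at most $8\eta$.*

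*Proof (sketch).* To keep switching, an account of type $\uparrow$ must repeatedly gain about $h(p)/\eta$. By (3), it is used only within distance $h(p)$ of the top of the box. It therefore gains only $O(h(p))$ per use on average, even under the largest label $Y^+$. Type $\downarrow$ is symmetric. Appendix A.3 gives the full proof.

### 4.3 A potential function chooses the boxes

For each block $B$ and each $p\in\Gamma$, let $D_{B,p}$ be the sum of $Y^--p$ over its past Low rounds with $a=p$, plus the sum of $Y^+-p$ over its past High rounds with $b=p$. These sums are inherited at splits.

Let $\hat G_t$ equal $a_B$ on each block $B$, let $\hat y_t=\lfloor Ty_t\rfloor/T$, and let $\hat R$ be the running sum of $\ell(\hat y_t,\hat G_t)-\ell(\hat y_t,F_t)$. Define
$$\Phi=e^{\hat R/8}+\sum_B T^{-f_B}\Big(\prod_{p\in\Gamma}\cosh(D_{B,p}/N)+T^{4Z_B}\Big). \tag{5}$$

**Lemma 5.** *In each round, one can compute in $\mathrm{poly}(T)$ time a distribution over ordered boxes such that, for every outcome,*
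$$\mathbb E\,\Phi_t\le(1+4/N^2)(1+2/T)\,\Phi_{t-1}.$$

Here time counts real arithmetic operations and evaluations of the baseline's CRPS. The proof, in Appendix A.4, is a one-round minimax argument in the style of [9].

Put $\Lambda=\ln\Phi_T$. Since $\Phi_0=2T+1$, the inequalities of Jensen and Markov give
$$\mathbb E\Lambda\le O(T^{1/3}),\qquad \Lambda\le O(T^{1/3})+\ln(1/\delta)\ \text{ with probability at least }1-\delta. \tag{6}$$

### 4.4 Online recalibration produces calibrated forecasts

**Lemma 6.** *For all $z\in[0,1)$, the predictions $x_t(z)$ satisfy $S_{2N}\le2N\Lambda+T/N+O(N^2\log^2T)$.*

*Proof.* Let $B$ be the final block containing $z$. By (5), $(4Z_B-f_B)\ln T\le\Lambda$. Together with Lemma 4(a), this gives
$$f_B\ln T\le40N\ln T+\Lambda .$$
Using (5) again, with $\cosh x\ge e^{|x|}/2$, we get
$$\sum_p|D_{B,p}|\le N\big(\Lambda+f_B\ln T+(N+1)\ln 2\big)\le2N\Lambda+O(N^2\log T).$$

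Fix a $2N$-Lipschitz test $w$. In a Low round, write $w(a)(Y-a)=w(a)(Y-Y^-)+w(a)(Y^--a)$. Do the same with $b$ and $Y^+$ in a High round, and apply Lemma 2 to each tracker. Every amount added to an account at $p$ then appears with coefficient $w(p)$. Therefore
$$\sum_t w(x_t(z))\big(Y_t-x_t(z)\big)\le\frac{4(1+\log_2N)}{\eta}+\eta NT+\sum_\alpha|e_\alpha|+\sum_p|D_{B,p}|.$$
By (4), the first and third terms are $O(\eta^{-1}\log N)=O(N^2\log^2T)$. The second is at most $T/N$. ∎

### 4.5 Online recalibration produces forecasts with optimal regret

**Lemma 7.** $R_T\le8\Lambda+4$.

*Proof.* Box endpoints lie in $\Gamma$, so $G_t(z)\in[a_B,b_B]$ on $B$. Blocks have length at most $1/T$, and $\sum_B(b_B-a_B)\le1$. Hence $\int|G_t-\hat G_t|\le1/T$. Also $|y_t-\hat y_t|\le1/T$. The Lipschitz properties of $\ell$ give $R_T\le\hat R+4$, and (5) gives $\hat R\le8\Lambda$. ∎

We can now state the main result.

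**Theorem 1.** *Algorithm 1 runs in polynomial time and outputs valid CDFs. Against every adaptive adversary, and for every real $z$,*
$$\mathbb E\,C_T(z)=O(T^{2/3}\log^2T),\qquad \mathbb E\,R_T\le O(T^{1/3}),$$
*with absolute constants. For $\delta\le1/2$, the same bounds hold with probability $1-\delta$ after adding $O(\sqrt T\log(1/\delta))$ and $O(\log(1/\delta))$, respectively. When restarted on epochs of doubling length, the algorithm outputs recalibrated forecasts.*

*Proof.* For $z\notin[0,1)$ the calibration error is zero. For the other bounds, combine Lemmas 1(a), 6 and 7 with (6). Validity and running time follow from Lemmas 3 and 5, since only $O(T)$ copies of the subroutine are distinct (Appendix A.2).

The same proof bounds the errors on any prefix of the $T$ rounds. Apply it to every prefix of the epoch of length $2^k$, with $\delta=8^{-k}$. These failure probabilities are summable, and (2) is subadditive over epochs. The Borel–Cantelli lemma gives the last claim. ∎

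**Optimality.** Theorem 1 reaches average calibration error $\epsilon$ and average regret $\epsilon^2$ in $\tilde O(\epsilon^{-3})$ rounds. Hu, Tian and Yang [2] prove, with an oblivious adversary, that these two targets require $\Omega(\epsilon^{-3})$ rounds for binary labels and squared loss. Their bound applies here. Take outcomes in $\{0,1\}$ and predict $G_t(z)$ for one uniformly random $z\in[0,1)$. The expected squared loss of this binary forecaster is the expected CRPS of $G_t$.

## 5 Calibration on every event

Users may also ask about events other than thresholds, and outcomes may be vectors or other objects. We now allow any measurable outcome space, at first without a baseline.

### 5.1 One forecaster is calibrated on every event

> **Algorithm 2: Resampling the past**
>
> **Parameters:** $N=\lfloor\sqrt T\rfloor$ and $\eta=1/\sqrt{NT}$.
>
> Let $P_1$ be any point mass. For $t=1,\dots,T$:
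>
> 1. Output the empirical distribution $G_t$ of $N$ independent draws from $P_t$.
> 2. Observe $y_t$ and set $P_{t+1}=(1-\eta)P_t+\eta\,\delta_{y_t}$.

**Theorem 2.** *On any measurable outcome space and against every adaptive adversary, Algorithm 2 satisfies $\mathbb E\,C_T(A)\le5T^{3/4}$ for every event $A$.*

*Proof.* For every $A$, the sequence $P_t(A)$ is a tracker on $[0,1]$, which never overflows. Lemma 2 gives $S_{2N}\le1/\eta+\eta NT=2\sqrt{NT}$. Since $NG_t(A)$ is binomial, Lemma 1(b) gives
$$\mathbb E\,C_T(A)\le2\sqrt{NT}+\frac{T}{2\sqrt N}+\sqrt{2T(N+1)\ln2}\le5T^{3/4}.\qquad∎$$

### 5.2 The exponent 3/4 is optimal

For one event known in advance, the minimax exponent is below $0.61$ [10]. For all events, no forecaster improves on the exponent of Algorithm 2.

**Theorem 3.** *There is $c>0$ such that, for all large $T$ and every randomized forecaster on $[0,1]$, some fixed sequence $y_1,\dots,y_T$ and some finite set $A$ give*
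$$\mathbb E\,C_T(A)\ge c\,T^{3/4}/\log^4T .$$

*Proof (sketch).* If all outcomes are distinct, the forecaster cannot tell which ones lie in $A$. Its predictions are then linear functions of labels it never sees. To achieve average error $\epsilon$, it must keep refreshing about $\epsilon^{-2}$ coefficients. By the Littlewood–Offord inequality, its predictions then take about $\epsilon^{-2}$ values when the label mean drifts. The sampling noise over this many values is about $\sqrt T/\epsilon$, and it must be at most about $\epsilon T$. Appendix B gives the full proof.

### 5.3 Calibration on every event forces nearly linear regret

We return to the protocol of Section 3.

**Theorem 4.** *(a) Some forecaster satisfies, against every adaptive adversary, $\mathbb E\,C_T(A)=O(T^{4/5})$ for every event $A$ and $\mathbb E\,R_T\le O\big(T(\log\log T/\log T)^2\big)$.*

*(b) There is $c>0$ with the following property for all $T\ge2$. If a forecaster satisfies $\mathbb E\,C_T(A)\le cT/\sqrt{\log T}$ for every event $A$ and every fixed sequence $(F_t,y_t)$, then $\mathbb E\,R_T\ge cT/\log^2T$ on some fixed sequence.*

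The proof is in Appendix C. Thus polynomial rates are possible for all thresholds with a baseline, and for all events without one, but not for all events with a baseline.

## 6 Applications

### 6.1 Uncertainty estimation

Without a baseline, every interval $I\subseteq\mathbb R$ can be calibrated with $\mathbb E\,C_T(I)=O(T^{2/3})$, even for unbounded outcomes. Run Algorithm 2 with $N=\lceil T^{1/3}\rceil$, but output the CDF $\lfloor NP_t(z)+U_t\rfloor/N$. Then $G_t(I)$ has the law of $\lfloor NP_t(I)+U_t\rfloor/N$, so Lemmas 1(a) and 2 give the bound.

### 6.2 Online decision-making

Suppose an agent has losses in $[0,1]$ that depend on the outcome only through an event $A$, and best responds to $G_t$. On the rounds with $G_t(A)=p$, replacing its action by another gains at most $2|\sum(Y_t-p)|$. Its swap regret is therefore at most $2C_T(A)$. Theorems 1 and 2 bound this quantity without knowledge of the agent or its event.

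For a general utility $u$ with values in $[0,1]$, the predicted utility $\int u\,dP_t$ is also a tracker. With $\eta=\sqrt{2/T}$, Lemma 2 gives $S_1\le\sqrt{2T}$ deterministically, for all such $u$ at once. The order $\sqrt T$ is optimal already for one binary event [11].

## 7 Discussion

**Adversarial calibration methods.** Table 1 places our bounds next to the closest earlier ones.

| Method | Outcomes | Calibrated on | Calibration error | Regret |
|---|---|---|---|---|
| Noarov [10] | binary | one event | $T^{\gamma+o(1)}$, $0.58<\gamma<0.61$ | n/a |
| Hu et al. [2] | binary | one event | $O(T^{2/3})$ | $O(T^{1/3})$ |
| Marx et al. [3] (with an oracle) | compact | continuous payoffs | $O(\sqrt T)$ in a Hilbert norm | $O(\sqrt T)$ |
| Theorem 1 | $[0,1]$ | every threshold | $\tilde O(T^{2/3})$ | $O(T^{1/3})$ |
| Theorems 2 and 3 | arbitrary | every event | $\tilde\Theta(T^{3/4})$ | n/a |
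| Theorem 4 | $[0,1]$ | every event | $O(T^{4/5})$ | $T/(\log T)^{2+o(1)}$ |

*Table 1: Cumulative guarantees against an adversary.*

**Remapping probabilities is not enough.** The algorithm of [1] trains its $j$-th subroutine on $\mathbb I\{F_t(y_t)\le j/M\}$ in all rounds, and uses it at threshold $z$ only when $F_t(z)\approx j/M$. Consider the following example, of a type due to Hamill [12]. Let the $y_t$ be i.i.d. uniform on $[0,1]$. Let $F_t$ be uniform on $[0,2]$ or on $[-1,1]$, according to an independent fair coin.

The values $F_t(y_t)$ are then i.i.d. uniform, so calibrated subroutines leave the baseline nearly unchanged. The predictions $G_t(1/2)$ are mostly near $1/4$ or $3/4$, while the label $\mathbb I\{y_t\le1/2\}$ is an independent fair coin. The error is about $T/4$. So the calibration claim in Theorem 1 of [1] does not hold as stated. We use only the problem formulation of that paper.

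**The order of quantifiers.** Our calibration bounds hold for each fixed threshold or event, which Nature may know and the forecaster does not. Against an oblivious adversary, Theorem 1 also bounds $\mathbb E\sup_zC_T(z)$, by a union bound over the $O(T)$ distinct copies.

Against an adaptive adversary, no forecaster can control this supremum. Nature draws $y_t$ uniformly from an open interval $I_t$. After the round, it intersects $I_t$ with the open interval between $y_t$ and $\sup\{z:G_t(z)\le1/2\}$. The result $I_{t+1}$ is almost surely nonempty. Every $z\in I_{T+1}$ has label 1 exactly when $G_t(z)\le1/2$, so $C_T(z)\ge T/2$.

**Limitations.** Our results are theoretical, and we have not optimized logarithms or running time. We do not determine the optimal exponent for thresholds without a regret requirement, or the rate for all intervals with one.

## 8 Previous work & conclusion

Adversarial calibration originates with Foster and Vohra [4]. Dagan et al. [13] first improved the binary exponent below $2/3$, and Noarov [10] characterized it. Binary recalibration was introduced by Kuleshov and Ermon [14] and developed in [2, 9, 15, 16]. Theorem 4(a) uses the idea, from [14, 15], of running one learner per baseline value. Our subroutine predicts between adjacent grid points of opposite sign, an idea found in [17, 18].

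Calibration conditional on the entire predicted vector needs a number of rounds exponential in $1/\epsilon$ in high dimension; see [19, 20] and the references there. Weaker notions are more tractable. These include online calibration for a given finite family of events [21] and batch smooth calibration for subsets of classes [22]. Our proof of Theorem 3 combines linearity and anti-concentration with two known ideas: comparing sampling noise with the forecaster's bias [2, 23], and testing a prediction against multiscale randomness it has not yet seen [19, 20].

**Conclusion.** A baseline regression model can be recalibrated at every threshold against an adversary, at essentially the rates of a single binary event. Calibration on every event is also possible, with exponent exactly $3/4$, but it rules out polynomially decaying average regret.

## A Correctness of the recalibration procedure

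### A.1 Rounding preserves calibration (Lemma 1)

Fix $\sigma:\Gamma\to\{\pm1\}$, and let $w(x)$ be the mean of $\sigma(p_t)$ when $x_t=x$. This is the linear interpolant of $\sigma$ in case (a), and its Bernstein polynomial in case (b). Both are $2N$-Lipschitz and bounded by 1.

The conditional mean of $|p_t-x_t|$ is at most $\beta$. So $\sigma(p_t)(Y_t-p_t)\in[-1,1]$ has conditional mean at most $w(x_t)(Y_t-x_t)+\beta$. By the Azuma–Hoeffding inequality, the sum of the deviations from these conditional means is sub-Gaussian with variance proxy $T$. Taking the maximum over the $2^{N+1}$ choices of $\sigma$ proves both claims. ∎

### A.2 The forecasts are monotone (Lemma 3)

Cut $[0,1)$ at the multiples of $1/T$ and at the past outcomes. This gives at most $2T$ intervals of the form $[u,v)$. Copies in the same such interval have received identical inputs, so they have identical states.

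We prove the lemma by induction, together with the claim that every tracker state and every balance is nondecreasing in $z$ on each block.

In a given round, all copies in a block have the same signs and the same box. They therefore use the same case, the same accounts and the same tracker. Their label $\mathbb I\{y_t\le z\}$ is nondecreasing in $z$. So are the new tracker state and the amounts $Y-Y^-$, $Y-Y^+$, $\min(o,0)$ and $\max(o,0)$. This preserves the claim.

At most one positive account and one negative account are in use. By monotonicity, the copies whose positive account switches form a left part of the block, and those whose negative account switches form a right part. These parts are disjoint, because each copy changes at most one balance per round. This proves the statements about blocks.

Finally, $x_t$ is nondecreasing on each block and stays in that block's box. The boxes are ordered, so $x_t$ is a nondecreasing right-continuous step function. The same is then true of $G_t$. ∎

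### A.3 Switches are rare (Lemma 4)

**Definition of $Z_B$.** For each tracker, the block keeps two *shadow* trackers with states $x^-$ and $x^+$. They have the same interval and starting point as the tracker, and are inherited at splits. They are updated whenever the tracker is used, with labels $Y^-$ and $Y^+$. By monotonicity, the state and the overflow of any copy in the block lie between those of the two shadows.

Let $\varphi(d)=\frac N2\max(d+1/N,0)^2$. This function is convex and $\varphi'$ is $N$-Lipschitz. Also $\varphi'\in[0,1]$ on $d\le0$, with $\varphi'(0)=1$. We add the following terms to $Z_B$.

- In a Low round with $\alpha_0$ of type $\uparrow$, add $\eta(Y^+-Y^-)/h(a)$.
- In a Track round on $[l,r]$ whose upper account has type $\uparrow$, add
$$\big[\varphi\big(x^++\eta(Y^+-x^+)-r\big)-\varphi(x^+-r)\big]\big/h(r).$$
- In a Track round on $[l,r]$ whose lower account has type $\downarrow$, add
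$$\big[\varphi\big(l-x^--\eta(Y^--x^-)\big)-\varphi(l-x^-)\big]\big/h(l).$$

**Part (a).** Fix a copy in the block. Call an amount *slow* if it is positive and added to an account of type $\uparrow$, or negative and added to an account of type $\downarrow$. For an account $\alpha$ at $p$, let $V_\alpha$ be $\eta/h(p)$ times the total absolute value of its slow amounts.

The switches of $\alpha$ alternate in direction. In one of the two directions, each switch requires $V_\alpha$ to have grown by at least 1 since the previous switch or the start. So $\alpha$ switches at most $1+2V_\alpha$ times, and
$$f_B\le2(N+1)+2\sum_\alpha V_\alpha .$$
It suffices to show that $\sum_\alpha V_\alpha\le Z_B+8N$.

A High round has no slow amount, because $\alpha_m$ always has type $\uparrow$. A Low round contributes to $\sum_\alpha V_\alpha$ at most the increment of $Z_B$, because $Y\le Y^+$.

Now take a tracker on $[l,r]$ whose upper account has type $\uparrow$. Consider a step $x\to x'\to x^{\rm new}$ of its upper shadow, with overflow $o$. Then
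$$\eta\max(o,0)\le\varphi(x'-r)-\varphi(x^{\rm new}-r).$$
For $x'>r$ this follows from convexity and $\varphi'(0)=1$. For $x'\le r$ both sides vanish, since $r-l\ge1/N$.

Sum this inequality over the steps. The terms $\varphi(x-r)-\varphi(x^{\rm new}-r)$ telescope to at most $\varphi(0)=1/(2N)$. After division by $h(r)\ge1/N$, this end of the tracker contributes to $\sum_\alpha V_\alpha$ at most its terms in $Z_B$, plus $1/2$. The lower end is symmetric. There are fewer than $8N$ trackers, so (a) follows.

**Part (b).** The Low term is at most $\eta N$. For an accurate box, (3) bounds its mean by $\eta(b-a+1/N)/h(a)\le2\eta$.

The upper Track term equals
$$\eta\,\varphi'(x^+-r)(Y^+-x^+)/h(r)$$
plus a remainder between 0 and $N^2\eta^2/2\le\eta$. Its absolute value is therefore at most $2\eta N$. The factor $\varphi'(x^+-r)\in[0,1]$ vanishes unless $x^+>r-1/N$. In that case, accuracy and (3) give
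$$\mathbb E_\mu Y^+-x^+\le b-r+2/N\le3h(r).$$
So the mean of this term is at most $4\eta$. The lower Track term satisfies the same bounds, using $l-a<h(l)$. A round has at most two terms, which proves (b). ∎

### A.4 The potential grows slowly (Lemma 5)

Let $\Phi'$ be the potential after $\hat R$, $D$ and $Z$ are updated, but before the blocks and the counts $f_B$ change. By Lemma 3, $\Phi_t\le(1+2/T)\Phi'$.

The ratio $\Phi'/\Phi_{t-1}$ depends on the outcome only through its *class*: the point $1$, the left endpoint of a block, or the interior of a block. There are at most $4T+1$ classes. We view the ratio as the payoff of a finite zero-sum game between ordered boxes and classes.

Given any outcome distribution $\mu$, choose for each block $B=[u,v)$
$$a_B=\lfloor N\mu(y\le u)\rfloor/N,\qquad b_B=\lfloor N\mu(y<v)\rfloor/N .$$
These boxes are ordered and accurate. We show that they give $\mathbb E_\mu\Phi'\le(1+3/N^2)\Phi_{t-1}$. We treat each kind of term in (5), using $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$.

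*Calibration terms.* The product of hyperbolic cosines is the average of $\exp(\sum_p\sigma_pD_{B,p}/N)$ over $\sigma\in\{\pm1\}^\Gamma$. Each exponent changes by some $\xi$ with $|\xi|\le1/N$ and $\mathbb E_\mu\xi\le1/N^2$. The expected factor is at most $1+2/N^2$.

*Switch terms.* By Lemma 4(b) and the choice of $\eta$, the exponent $4Z_B\ln T$ changes by some $\xi$ with $|\xi|\le1/N$ and $\mathbb E_\mu\xi\le2/N^2$. The expected factor is at most $1+3/N^2$.

*Regret term.* Let $H$ be the CDF of $\hat y$ under $\mu$. On a cell $[i/T,(i+1)/T)$ of mass $\mu_i$, we have $|\hat G_t-H|\le1/N+\mu_i$. Hence
$$g:=\|\hat G_t-H\|^2\le2/N^2+2/T\le4/N^2.$$
Let $g'=\|F_t-H\|^2$ and $X=\ell(\hat y,\hat G_t)-\ell(\hat y,F_t)\in[-1,1]$. By (1), $\mathbb E_\mu X=g-g'$. Also $X^2\le4\|\hat G_t-F_t\|^2\le8(g+g')$. Therefore
$$\mathbb E_\mu e^{X/8}\le1+\frac{g-g'}8+\frac{g+g'}8\le1+\frac1{N^2}.$$

Thus every mixed strategy of Nature has an explicit response with payoff at most $1+3/N^2$. All payoffs lie in $[0,2]$. Run multiplicative weights over the classes against these responses for $O(N^4\log T)$ iterations. By [24], the uniform mixture of the responses has payoff at most $1+4/N^2$ against every class. ∎

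## B The lower bound for calibration on every event

We prove Theorem 3 using three classical inequalities. Below, the $\xi_i$ are independent uniform signs.

- **Khintchine.** $\mathbb E|a_0+\sum_{i\ge1} a_i\xi_i|\ge(\sum_{i\ge1}a_i^2/3)^{1/2}$.
- **Burkholder [25].** A martingale $M$ with $M_0=0$ and increments $d_t$ satisfies $\Pr\big((\sum_td_t^2)^{1/2}\ge\lambda\big)\le3\,\mathbb E|M_T|/\lambda$.
- **Littlewood–Offord–Erdős [26].** If $a_1,\dots,a_k\ne0$, then $\sum_ia_i\xi_i$ takes any given value with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$.

### B.1 Reduction to linear forecasters

Draw the $y_t$ i.i.d. uniformly from $[0,1]$. Independently draw labels $Y\in\{0,1\}^T$, and let $A=\{y_t:Y_t=1\}$. Almost surely the outcomes are distinct, and $G_t$ has no atom at $y_t,\dots,y_T$. Hence
$$p_t:=G_t(A)=\sum_{s<t}W_{ts}Y_s,\qquad W_{ts}=G_t(\{y_s\}).$$
The matrix $W$ is nonnegative, has row sums $m_t\le1$, and is independent of $Y$.

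Set
$$J=\lceil\log_2T\rceil+1,\qquad \kappa=10^{-4}T^{-1/4}J^{-2},\qquad \gamma=\kappa/J^2.$$
Give each dyadic interval $I$ of $\{1,\dots,2^{J-1}\}$ an independent uniform sign $\xi_I$. Each round lies in exactly $J$ of these intervals. Define
$$r_t=\frac14+\frac t{2T},\qquad q_t=r_t+\frac\kappa J\sum_{I\ni t}\xi_I\in\Big[\frac18,\frac78\Big].$$
We use four laws for the labels:

1. all labels equal 1;
2. $Y_t=\mathbb I\{t\ge\tau\}$, with $\tau$ uniform on $\{1,\dots,T\}$;
3. independent fair coins;
4. given the signs $\xi$, independent labels with means $q_t$.

Fix $W$, and let $\epsilon T$ be the largest of the four expected calibration errors. We show that $\epsilon\ge\gamma/52$. The uniform mixture of the four laws then gives expected error at least $\gamma T/208$ for every $W$. Some realization of $(y,A)$ attains this bound in expectation over the forecaster's randomness, which proves the theorem.

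We may assume $\epsilon\le\kappa/100$, since otherwise $\epsilon\ge\gamma/52$ already holds.

### B.2 Calibrated linear forecasts are accurate

Law 1 with the test $w=1$ gives $\sum_t(1-m_t)\le\epsilon T$.

Under law 2, $\sum_t(Y_t-p_t)\ge\sum_{s<\tau\le t}W_{ts}$. Averaging over $\tau$ gives $\sum_{s<t}W_{ts}(t-s)/T\le\epsilon T$.

Law 3 with the test $w(p)=\operatorname{sign}(1/2-p)$ gives $\sum_t\mathbb E|p_t-1/2|\le\epsilon T$. By Khintchine's inequality, the rows of $W$ satisfy $\sum_t\|W_t\|_2\le4\epsilon T$.

From now on we work under law 4. Write
$$p_t-r_t=\sum_sW_{ts}(q_s-r_s)+e_t,$$
where
$$e_t=\sum_sW_{ts}(Y_s-q_s)-\sum_sW_{ts}\frac{t-s}{2T}-(1-m_t)r_t .$$
The term $\sum_sW_{ts}(q_s-r_s)$ is at most $\kappa$ in absolute value, so $|q_t-p_t|\le2\kappa+|e_t|$. The first sum in $e_t$ has expected absolute value at most $\|W_t\|_2/2$. The three bounds above therefore give $\sum_t\mathbb E|e_t|\le4\epsilon T$.

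Call round $t$ *good* if $|p_t-r_t|\le2\kappa$, and *bad* otherwise. A bad round has $|e_t|>\kappa$. Hence
$$\mathbb E\,\#\{\text{bad rounds}\}\le0.04\,T,\qquad \mathbb E\sum_{t\text{ bad}}|q_t-p_t|\le12\epsilon T. \tag{7}$$

### B.3 Most predicted values are repeated many times

For each of the finitely many possible predictions $v$, let $n_v$ be the number of rounds with $p_t=v$, and let $M_v=\sum_t\mathbb I\{p_t=v\}(Y_t-q_t)$. By (2),
$$\sum_v\mathbb E|M_v|\le\epsilon T+\sum_t\mathbb E|q_t-p_t|\le3\kappa T .$$
Each $M_v$ is the final value of a martingale with $n_v$ increments of absolute value at least $1/8$. Burkholder's inequality gives
$$\sum_v\Pr(n_v\ge k)\le72\kappa T/\sqrt k .$$

For the analysis, *mark* each round independently with probability $\rho=(1000\kappa)^2$. The first good marked round with prediction $v$ is said to *claim* $v$. A good round is *covered* if its prediction was claimed in an earlier round.

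Given the predictions, the $k$-th good round with a given value is uncovered with probability $(1-\rho)^{k-1}$. The expected number of uncovered good rounds is thus at most
$$72\kappa T\sum_{k\ge1}\frac{(1-\rho)^{k-1}}{\sqrt k}\le\frac{216\,\kappa T}{\sqrt\rho}=0.216\,T,$$
where we split the sum at $k=1/\rho$.

For $s<t$, let $I_{st}$ indicate that round $s$ claims $p_s$, that $p_t=p_s$, and that $|p_s-r_t|\le2\kappa$. The sum of these indicators is the number of covered rounds. With (7), we obtain
$$\sum_{s<t}\mathbb E I_{st}\ge0.74\,T. \tag{8}$$

### B.4 Repetitions depend on few new labels

Let $U_{st}=\{u:s<u<t,\ W_{tu}>0\}$ and $\Delta=10^{-6}\kappa^{-2}J^{-5}$. Call the pair $(s,t)$ *dense* if $|U_{st}|>\Delta$, and *sparse* otherwise.

Given $\xi$, each label can be generated as a fair coin with probability $1/4$, and as another Bernoulli variable otherwise. Let $k\sim\mathrm{Binomial}(|U_{st}|,1/4)$ count the fair coins in $U_{st}$. They enter $p_t-p_s$ with nonzero coefficients. For a dense pair, the Littlewood–Offord–Erdős inequality gives
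$$\Pr(p_t=p_s)\le\mathbb E(k+1)^{-1/2}\le\big(\mathbb E(k+1)^{-1}\big)^{1/2}\le2/\sqrt\Delta .$$

The event $I_{st}=1$ also requires that $s$ is marked, and that $|r_t-r_s|\le4\kappa$, which means $t-s\le8\kappa T$. Therefore
$$\sum_{\text{dense}}\mathbb EI_{st}\le8\kappa T^2\cdot\frac{2\rho}{\sqrt\Delta}=16\cdot10^9\kappa^4J^{5/2}T^2\le\frac{T}{100J^2}. \tag{9}$$

### B.5 Repeated values are miscalibrated

Let $\mathcal F_s$ be generated by the labels and marks up to round $s$, and by the signs $\xi_I$ with $\min I\le s$. Partition $\{s+1,\dots,2^{J-1}\}$ into at most $J$ dyadic intervals, and let $w_s$ be the sum of their signs divided by $J$. These signs are independent of $\mathcal F_s$, and exactly one of them enters $q_t$ for each $t>s$. Hence
$$|w_s|\le1,\qquad\mathbb E[w_s\mid\mathcal F_s]=0,\qquad \mathbb E[X_{st}\mid\mathcal F_s]=\gamma,\quad\text{where }X_{st}=w_s(q_t-p_s).$$

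In (2), use the test that equals $w_s$ on the value claimed in round $s$, and 0 on unclaimed values. If round $s$ claims a value, the terms from rounds $t\le s$ are $w_s$ times $\mathcal F_s$-measurable quantities, so they have mean zero. In the terms with $t>s$, we may replace $Y_t$ by $q_t$, by conditioning on all signs, all marks and the labels before $t$. Removing the bad rounds $t$ by (7) leaves
$$13\,\epsilon T\ge\sum_{s<t}\mathbb E[I_{st}X_{st}]. \tag{10}$$

Fix a sparse pair, and let $\pi=\Pr(p_t=p_s\mid\mathcal F_s,\xi)$. Given $\mathcal F_s$, this event depends only on the labels in $U_{st}$. Let $\pi_0$ be its probability when these labels have means $r_u$ instead of $q_u$. Then $\pi_0$ is $\mathcal F_s$-measurable.

The log-likelihood ratio of these two product laws is a sum of at most $\Delta$ independent terms. Each term is at most $8\kappa$ in absolute value. Under either law, its mean is at most $10\kappa^2$ in absolute value, by the bound $\mathrm{KL}(q\,\|\,r)\le(q-r)^2/(r(1-r))$. By Hoeffding's inequality, outside an event of probability $T^{-3}$ under either law, the absolute value of the sum is at most
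$$10\kappa^2\Delta+8\kappa\sqrt{6\Delta J}\le\beta:=\frac1{16J^2}.$$
It follows that $\pi\le e^\beta\pi_0+T^{-3}$ and $\pi_0\le e^\beta\pi+T^{-3}$. Thus $|\pi-\pi_0|\le2\beta\pi+T^{-3}$.

Consider the $\mathcal F_s$-measurable event that $s$ claims $p_s$ and $|p_s-r_t|\le2\kappa$. On this event $|X_{st}|\le3\kappa$, and
$$\begin{aligned}\mathbb E\big[\mathbb I\{p_t=p_s\}(X_{st}-\gamma)\mid\mathcal F_s\big]&=\mathbb E\big[(\pi-\pi_0)(X_{st}-\gamma)\mid\mathcal F_s\big]\\&\ge-4\kappa\big(2\beta\,\mathbb E[\pi\mid\mathcal F_s]+T^{-3}\big).\end{aligned}$$
Since $8\kappa\beta=\gamma/2$, every sparse pair satisfies
$$\mathbb E[I_{st}X_{st}]\ge\frac\gamma2\,\mathbb EI_{st}-4\kappa T^{-3}.$$
Every dense pair satisfies $\mathbb E[I_{st}X_{st}]\ge-3\kappa\,\mathbb EI_{st}$. Substituting these bounds into (10), and using (8) and (9), gives
$$13\,\epsilon T\ge\frac\gamma2\cdot0.73\,T-0.03\,\gamma T-\frac{4\kappa}T\ge\frac{\gamma T}4$$
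for large $T$. Hence $\epsilon\ge\gamma/52$. ∎

## C The regret of calibration on every event

### C.1 The upper bound (Theorem 4(a))

Let $k$ be the largest integer with $M:=(k^2+1)^k\le T^{1/10}$, so that $k=\Theta(\log T/\log\log T)$. With a fresh uniform variable $U_t$, round the baseline on $[0,1)$ to
$$\tilde F_t(z)=\frac1k\Big\lfloor kF_t\big(\lfloor k^2z\rfloor/k^2\big)+U_t\Big\rfloor .$$
This function has at most $M$ possible values. Rounding the argument changes $F_t$ by at most $1/k^2$ in $L^1$. Rounding the value is unbiased and has variance at most $1/(4k^2)$. So $\mathbb E\,\ell(y_t,\tilde F_t)\le\mathbb E\,\ell(y_t,F_t)+3/k^2$.

Run a separate copy of Algorithm 2 for each value of $\tilde F_t$, with $N=\lfloor\sqrt T\rfloor$ and $\eta=T^{-7/10}$. For every event, Lemma 2 gives $S_{2N}\le M/\eta+\eta NT\le2T^{4/5}$. Lemma 1(b) then gives the calibration bound.

For the copy indexed by $\tilde F$, an update $P\to P'$ satisfies
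$$\|P'-\tilde F\|^2=(1-\eta)\|P-\tilde F\|^2+\eta\,\ell(y,\tilde F)-\eta(1-\eta)\,\ell(y,P).$$
By telescoping, the total regret of the $P_t$ relative to the $\tilde F_t$ is at most $M/\eta+\eta T$. Sampling $G_t$ from $P_t$ adds at most $1/(4N)$ per round in expectation. Altogether $\mathbb ER_T\le3T/k^2+O(T^{4/5})$. ∎

### C.2 The lower bound (Theorem 4(b))

**Construction.** Let $k=\lceil8\ln(8T)\rceil$, and suppose that all expected calibration errors are at most $\epsilon T$, where $\epsilon=1/(50\sqrt k)$. Place $2k$ intervals $I_{j,\pm}$ of length $1/(4k)$ in $[0,1]$, at mutual distance at least $1/(4k)$.

Draw the $\theta_t$ independently and uniformly from $\{\pm1\}^k$. Let $F_t$ be uniform on $\bigcup_jI_{j,\theta_t(j)}$, and draw $y_t\sim F_t$. By (1), the expected regret on this random sequence is $\bar R=\sum_t\mathbb E\|G_t-F_t\|^2$.

Define $W_{ts}$ and $m_t$ as in Appendix B.1. Calibration on the event $\{y_1,\dots,y_T\}$ gives $\sum_t\mathbb E(1-m_t)\le\epsilon T$.

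On $I_{j,\pm}$, let $\psi$ equal $\pm$ the $j$-th standard basis vector. Put
$$d_t=\psi(y_t)-\theta_t/k,\qquad v_t=\sum_{s<t}W_{ts}d_s.$$
Then $\|d_t\|_1\le2$, and $d_t$ has mean zero given $\theta_t$ and the past.

**Calibration makes $v_t$ small.** Draw an independent uniform $u\in\{\pm1\}^k$. Then draw conditionally independent labels $Y_t$ with means $1/2+\langle u,d_t\rangle/4$, and let $A=\{y_t:Y_t=1\}$.

Given $G_t(A)=\sum_{s<t}W_{ts}Y_s$, the label $Y_t$ has mean $1/2$. So $\sum_t\mathbb E|G_t(A)-1/2|\le\epsilon T$. Given everything except the labels, the mean of $G_t(A)-1/2$ is $\langle u,v_t\rangle/4-(1-m_t)/2$. Jensen's inequality gives $\sum_t\mathbb E|\langle u,v_t\rangle|\le6\epsilon T$. Since $u$ is independent of $v_t$, Khintchine's inequality gives
$$\sum_t\mathbb E\langle\theta_t,v_t\rangle\le\sqrt k\sum_t\mathbb E\|v_t\|_2\le11\sqrt k\,\epsilon T. \tag{11}$$

**Low regret makes $v_t$ large.** Extend $\langle\theta_t,\psi(\cdot)\rangle$ to an $8k$-Lipschitz function $g_t:[0,1]\to[-1,1]$. It equals 1 on the support of $F_t$. Integrating by parts,
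$$\sum_{s<t}W_{ts}\,g_t(y_s)\ge\int g_t\,dG_t-(1-m_t)\ge1-8k\|G_t-F_t\|-(1-m_t).$$

By Hoeffding's inequality, the probability that $\langle\theta_t,\theta_s\rangle>k/2$ for some $s<t$ is at most $Te^{-k/8}\le1/8$. So $\mathbb E\sum_sW_{ts}\langle\theta_t,\theta_s\rangle/k\le9/16$. Subtracting this bound, summing over $t$ and applying the Cauchy–Schwarz inequality gives
$$\frac1T\sum_t\mathbb E\langle\theta_t,v_t\rangle\ge\frac7{16}-\epsilon-8k\sqrt{\bar R/T}.$$

Comparing with (11), we get $8k\sqrt{\bar R/T}\ge7/16-12/50$. Hence $\bar R\ge T/(2000k^2)$, and some fixed sequence has at least this expected regret. ∎
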